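# Gradient Boosting versus Optimal Rule Ensembles on Random Data: O(n/log n) Rules Fit Any Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive rule ensembles are usually fitted by gradient boosting. On a constructed dataset, its training risk is known to exceed that of the best ensemble of the same size by almost half of the initial risk. We determine this gap on random datasets. The main step is an interpolation theorem: with high probability, every binary labeling of $n$ random points with at least two continuous features is fitted exactly by $O(n/\log n)$ rules, each with two conditions and weight $\pm1$. This order is optimal. Gradient boosting, with stepwise or corrective weight updates, starts to fit noise only at order $n/\log\log n$ rules. For a growing number of rules, the gap therefore converges to the Bayes risk between these two scales, and to zero below and above them. It can approach the entire initial risk on typical data, but it then consists of memorized noise and changes sign when the labels are redrawn.

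**Keywords:** Gradient boosting · Approximation gap · Rule learning · Interpolation · Average-case analysis

## 1 Introduction

An additive rule ensemble predicts by summing the weights of the axis-parallel boxes that contain an input. Gradient boosting [8] builds such a model one box at a time, whereas an optimal ensemble chooses all $k$ boxes jointly. The difference between their training risks is the approximation gap.

General guarantees for greedy selection depend on eigenvalues of the covariance matrix of the candidate features [7], and these degenerate for boxes. Yang, Le Bodic and Boley [12] constructed one-dimensional datasets whose gap approaches $1/2-1/(4k-2)$. From experiments with mixed integer programming (MIP), they argued that this value is tight and representative of real data. The second claim suggests a mathematical question: **what is the gap on a sample from a fixed distribution?**

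In this work, we answer this question for bounded targets and $d\ge2$ features with a bounded density. Let $\sigma^2$ be the Bayes risk. As the sample size $n$ and the number of rules $k$ grow, the training risks have the following limits (Theorem 2).

| Number of rules | Optimal ensemble | Gradient boosting | Gap |
|---|---|---|---|
| $1\ll k\ll n/\log n$ | $\sigma^2$ | $\sigma^2$ | $0$ |
| $n/\log n\ll k\ll n/\log\log n$ | $0$ | $\sigma^2$ | $\sigma^2$ |
| $n/\log\log n\ll k$ | $0$ | $0$ | $0$ |

The central result is that optimal ensembles interpolate so early. Counting shows that a rule can store at most $O(\log n)$ bits about the labels. Theorem 1 attains this bound, without error and for all labelings simultaneously, on almost all planar point sets. Its rules are large quadrants that cancel almost everywhere.

The closest earlier construction that we know is that of Csikós, Kupavskii and Mustafa [5]. Their proof shows that unions of $k$ boxes shatter a specially designed set of $\Omega(k\log k)$ points in four dimensions. It builds on an idea used by Pach and Tardos [11], which we also use: among rectangles of equal area and many aspect ratios, $k$ points can control about $k\log k$ binary choices. Our result needs only two dimensions, and its points are random rather than designed. Work on the $\gamma$-VC dimension [1,6] measures the expressiveness of boosted rules by their margin instead of their number. Karloff et al. [10] study algorithms for writing a full matrix as a sum of few rectangles. For the boosting side, we adapt the digit exposure method of Chen, Pach, Szegedy and Tardos [4], recently refined in [9], and a standard convergence argument for greedy approximation (see [2]).

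Section 2 fixes the setting. Section 3 proves the interpolation theorem, and Section 4 derives the limits of the gap. Section 5 discusses what remains open.

## 2 Background

### 2.1 Rule Ensembles and Random Datasets

Fix $d\ge2$. The dataset $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ consists of independent copies of $(X,Y)$, where $|Y|\le1$ and $X$ has a density on $[0,1)^d$ bounded by $M$. Only the order of the values of each feature matters. After a change of coordinates, the assumption therefore covers independent continuous features and all nondegenerate Gaussians. We write
$$\eta(\mathbf x)=\mathbf E[Y\mid X=\mathbf x],\qquad \sigma^2=\mathbf E(Y-\eta(X))^2 .$$

A **box** is a product of intervals, and a **$k$-rule ensemble** is a linear combination of at most $k$ box indicators. A **quadrant** is a box of the form $\{x_1\ge a,\ x_2\ge b\}$. We identify a function with its output vector in $\mathbb R^n$ and write $N(Q)$ for the number of data points in $Q$. Boxes have at most $n^{2d}$ distinct nonzero output vectors. The **risk** is the unregularized squared loss $R(f)=\|\mathbf y-f\|^2/n$, and $f_k^*$ minimizes it over all $k$-rule ensembles.

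Logarithms are binary, $L=\log n$, and $n$ is sufficiently large. Constants may depend on $d$ and $M$. "With high probability" (w.h.p.) means with probability tending to one. Rejection sampling gives the following coupling.

**(C)** W.h.p., the projections of the inputs onto the first two features form a subset of $\lceil 2Mn\rceil$ independent uniform points in $[0,1)^2$.

### 2.2 Gradient Boosting

For $\mathbf r\in\mathbb R^n$, let
$$\gamma(\mathbf r)=\max_{Q:\,N(Q)>0}\frac{|\langle\mathbf r,1_Q\rangle|}{\sqrt{N(Q)}} .$$
**Gradient boosting** starts from $f_0=0$. Given the residual $\mathbf r_t=\mathbf y-f_t$, it selects a box attaining $\gamma(\mathbf r_t)$, with arbitrary tie-breaking. If the residual vanishes, it stops and keeps its model. The **stepwise update** fits only the new weight by least squares, and the **corrective update** refits all weights. For our loss, the stepwise variant is the algorithm called MIP-boosting in [12].

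Both variants satisfy
$$\|\mathbf r_{t+1}\|^2\le\|\mathbf r_t\|^2-\gamma(\mathbf r_t)^2. \tag{1}$$
The stepwise model $f_t$ is a combination of $t$ unit-norm box indicators, whose coefficients $\pm\gamma(\mathbf r_s)$ have squares summing to at most $\|\mathbf y\|^2\le n$. By Cauchy–Schwarz, it satisfies
$$|\langle\mathbf z,f_t\rangle|\le\gamma(\mathbf z)\sqrt{tn}\qquad\text{for all }\mathbf z\in\mathbb R^n. \tag{2}$$

## 3 Interpolation by Optimal Rule Ensembles

In this section, we fit arbitrary binary labels with $O(n/\log n)$ rules. We surround every positive point by a small rectangle, which is a signed sum of four quadrants. We then arrange for almost all of these quadrants to cancel.

### 3.1 The Switching Network

A **grid** has positive integer parameters $B,W,m$, where $B\ge4$ is even. For $0\le j\le m$, partition the horizontal axis $[0,1)$ into half-open intervals of length $1/(WB^j)$, and the vertical axis into half-open intervals of length $1/B^j$. These intervals have **depth** $j$. Each interval of depth less than $m$ has $B$ children, numbered in order.

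For $1\le j\le m$, a **block** of **level** $j$ is the product of a horizontal interval of depth $j-1$ and a vertical interval of depth $m-j$. The children of its sides divide it into $B^2$ **cells** of area
$$\alpha=1/(WB^{m+1}).$$
A cell is **inner** if it is not in the first or last row or column of its block. Its **halo** is the concentric rectangle with three times its width and height.

A **frame** picks, for each interval of depth less than $m$, either its odd-numbered or its even-numbered children. An interval is **active** if it has depth zero or is a picked child of an active interval. A **slot** is an inner cell whose two sides are inactive, while both sides of its block are active.

**Lemma 1.** *Let $\mathcal C$ be a set of slots of one frame, no two from the same block. There are rectangles $Q_c$ with $c\subseteq Q_c\subseteq\operatorname{halo}(c)$ such that $\sum_{c\in\mathcal C}1_{Q_c}$ is a sum of $2W(B/2)^m$ quadrant indicators with weights $\pm1$.*

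*Proof.* For $0\le j\le m$, let $V_j$ be the set of pairs $(I,J)$ of an active horizontal interval of depth $j$ and an active vertical interval of depth $m-j$. Then $|V_j|=W(B/2)^m$.

Consider a level-$j$ block $I\times J$ with active sides. Its inputs are the pairs $(I,J')$ and its outputs are the pairs $(I',J)$, where $I'$ and $J'$ range over the active children of $I$ and $J$. There are $B/2$ of each. Over all such blocks, the inputs partition $V_{j-1}$ and the outputs partition $V_j$.

A *wiring* chooses a bijection from inputs to outputs in every such block. It yields $W(B/2)^m$ disjoint paths from $V_0$ to $V_m$. To the path from $(I_0,J_0)$ to $(I_m,J_m)$, assign the quadrant whose corner is the center of $I_m\times J_0$. Along a path, horizontal intervals shrink and vertical intervals grow. Hence a path that passes from $(I,J')$ to $(I',J)$ has its corner in $I'\times J'$. Let $F_\pi$ be the sum of the quadrant indicators of a wiring $\pi$.

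For a slot $c=I'\times J'\in\mathcal C$ in the block $I\times J$, let $I^-,I^+$ be the left and right neighbors of $I'$. Let $J^-,J^+$ be the lower and upper neighbors of $J'$. All four are active. Choose $\pi$ so that, for every $c\in\mathcal C$, it joins $(I,J^-)$ to $(I^+,J)$ and $(I,J^+)$ to $(I^-,J)$.

Now process the slots one at a time, exchanging the outputs of these two connections. At each step, two paths exchange their tails and all other paths are unchanged. Their corners change from $(a^+,b^-),(a^-,b^+)$ to $(a^-,b^-),(a^+,b^+)$, for some $a^\pm\in I^\pm$ and $b^\pm\in J^\pm$. The sum of quadrant indicators therefore increases by
$$\big(1_{x_1\ge a^-}-1_{x_1\ge a^+}\big)\big(1_{x_2\ge b^-}-1_{x_2\ge b^+}\big).$$
This is the indicator of $Q_c=[a^-,a^+)\times[b^-,b^+)$, which contains $c$ and lies in its halo. If $\pi'$ is the final wiring, then $\sum_c1_{Q_c}=F_{\pi'}-F_\pi$. □

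Let $U\subseteq P\subset[0,1)^2$ be finite sets. A level is **clean** for $p\in P$ if the cell of $p$ at that level is inner and its halo contains no other point of $P$. A level is **free** for $p\in U$ if the block of $p$ at that level contains no other point of $U$. We call $U$ **sparse** if each of its points has at least $m/2$ levels that are both clean and free.

A frame **serves** $p\in U$ if the cell of $p$ at some clean and free level is a slot. Lemma 1 gives the following property.

**(S)** For every subset of the points served by one frame, its indicator on $P$ is a signed sum of $2W(B/2)^m$ quadrant indicators.

Next, we show that random frames serve different points almost independently.

**Lemma 2.** *Let $U$ be sparse and $\Lambda\ge1$. Draw $\lceil\Lambda2^{m+3}/m\rceil$ independent uniform frames. For every $S\subseteq U$ with $|S|\le m/24$, the probability that no point of $S$ is served is at most $e^{-\Lambda|S|}$.*

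*Proof.* A uniform frame tosses one fair coin for each interval of depth less than $m$. An inner level-$j$ cell containing $p$ is a slot exactly when $m+1$ coins take prescribed values. These belong to the horizontal intervals of $p$ of depths $0,\dots,j-1$ and its vertical intervals of depths $0,\dots,m-j$. The event has probability $\theta=2^{-m-1}$. It makes the depth-$j$ horizontal interval of $p$ inactive, so the events for different $j$ are disjoint. One frame thus serves $p$ with probability at least $\theta m/2$.

Take distinct $p,q\in U$. Among the intervals of depth less than $m$, suppose that they share $s$ horizontal and $t$ vertical ones. Put $u=m+1-t$. The two points share their level-$j$ block exactly when $u\le j\le s$.

For $j\le j'$, the events that $p$ is served at level $j$ and $q$ at level $j'$ have $\min(s,j)+\min(t,m+1-j')$ coins in common. Their joint probability is at most $\theta2^{-z}$, where
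$$z=(j'-j)+(j-s)_++(u-j')_+ .$$
Since level $j$ must be free for $p$, either $j>s$ or $j<u$.

- If $j>s$, then $z\ge(j'-j)+(j-s)$. The sum of $2^{-z}$ over these pairs $(j,j')$ is at most $2$.
- If $j<u$, then $z\ge\max(j'-j,u-j)$. At most $2h$ pairs have this maximum equal to $h$, so the sum is at most $\sum_{h\ge1}2h2^{-h}=4$.

Adding the symmetric case $j'\le j$, one frame serves both points with probability at most $12\theta$. By Bonferroni's inequality, it serves some point of $S$ with probability at least
$$\theta\big(|S|m/2-6|S|^2\big)\ge\theta|S|m/4 .$$
There are at least $4\Lambda/(\theta m)$ independent frames, which proves the claim. □

### 3.2 Covering the Dataset

To serve almost every point within the budget, we work in rounds. As the unserved points thin out, we can use larger blocks, and these make the rounds cheaper.

Let $P$ consist of $n$ independent uniform points in $[0,1)^2$. For $10\le i\le\lceil\log L\rceil$, define grid $i$ by
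$$B_i=4^i,\qquad m_i=\lfloor L/(4i)\rfloor,\qquad W_i=\lceil2^in/B_i^{m_i+1}\rceil .$$
Since $B_i^{m_i+1}\le n$, we have
$$2^in\le1/\alpha_i\le2^{i+1}n,\qquad m_i\ge L/(5\log L). \tag{3}$$
Let $w_i(p,q)$ be the number of levels of grid $i$ at which $p$ and $q$ share a block. Call $p\in P$ **regular** if, for every $i$:

1. at most $m_i/4$ levels of grid $i$ are not clean for $p$;
2. $\sum_{q\in P\setminus\{p\}}w_i(p,q)\le7\cdot8^im_i$;
3. $w_i(p,q)\le\sqrt{m_i}$ for all $q\in P\setminus\{p\}$.

**Lemma 3.** *W.h.p., all but $o(n/L)$ points of $P$ are regular.*

*Proof.* Fix $i$, drop it from the notation, and condition on $p$. Let $A_1,\dots,A_m$ be either the halos or the blocks of $p$. They have a common area $\beta$, and $A_j\cap A_{j+g}$ has area at most $\beta B^{-g}$.

For a uniform point $q$, let $w(q)$ count the sets $A_j$ containing it. If $j$ and $j+g$ are the first and last such indices, then $w(q)\le g+1$. Hence
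$$\mathbf E\,2^{w(q)}\le1+m\beta\sum_{g\ge0}2^{g+1}B^{-g}\le1+4m\beta .$$
Independence and Markov's inequality give
$$\Pr\Big[\sum_{q\ne p}w(q)\ge z\Big]\le2^{-z}e^{4mn\beta}. \tag{4}$$

For halos, $n\beta\le9\cdot2^{-10}$. By (4), the probability that at least $m/8$ halos contain another point is at most $2^{-m/16}$. Over the choice of $p$, its cells fail to be inner independently across levels, each with probability at most $4/B$, because these events depend on different digits. At least $m/8$ such failures occur with probability at most $2^{-m/8}(1+4/B)^m\le2^{-m/16}$. This bounds the failure probability of Property 1.

For blocks, $n\beta\le8^i$. By (4), Property 2 fails with probability at most $2^{-m}$. Property 3 fails with probability at most
$$mn\beta\sum_{g>\sqrt m-1}B^{-g}\le2m\,8^iB^{1-\sqrt m}\le2^{-\sqrt m}.$$
By (3), these bounds sum over all $i$ to $o(1/L)$. Markov's inequality concludes the proof. □

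The following lemma restores sparsity between rounds. Put $\rho_i=2^{-7}8^{-i}$ and $\ell_i=\lfloor\sqrt{m_i}/8\rfloor$.

**Lemma 4.** *Fix $P$. Let $T$ be a random set of regular points with $\Pr[S\subseteq T]\le\rho_i^{|S|}$ whenever $|S|=\ell_i$. Then $T$ can be made sparse for grid $i$ by deleting an expected number of at most $n2^{-\ell_i}$ points.*

*Proof.* Drop the index $i$. Call a regular point $p$ *crowded* if $\sum_{q\in T\setminus\{p\}}w(p,q)>m/4$. Deleting the crowded points of $T$ leaves a sparse set, by Property 1.

Let $Z$ be the sum of $w(p,q_1)\cdots w(p,q_\ell)$ over all ordered tuples of distinct points of $T\setminus\{p\}$. If $p$ is crowded, then choosing the entries in turn and using Property 3 gives
$$Z\ge(m/4-\ell\sqrt m)^\ell\ge(m/8)^\ell .$$
Property 2 gives $\mathbf EZ\le(7\cdot8^i\rho m)^\ell\le(m/16)^\ell$. Thus $p$ is crowded with probability at most $2^{-\ell}$. □

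Combining the four lemmas yields the interpolation theorem.

**Theorem 1.** *There is a constant $C$, depending only on $M$, such that w.h.p. every vector in $\{0,1\}^n$ is the output vector of an ensemble of at most $Cn/\log n$ quadrants with weights $\pm1$.*

*Conversely, for any inputs and fixed $\epsilon>0$, ensembles of at most $(1-\epsilon)n/(2d\log n)$ arbitrary rules produce only an $o(1)$ fraction of these vectors.*

*Proof.* The first claim passes to subsets, so by (C) it suffices to prove it for the uniform set $P$. Fix $P$ satisfying the conclusion of Lemma 3. Assign its regular points independently and uniformly to $1/\rho_{10}=2^{37}$ classes. For each class, let $T_{10}$ be that class and perform the following round for $i=10,\dots,\lceil\log L\rceil$:

1. Use Lemma 4 to reduce $T_i$ to a set $U_i$ that is sparse for grid $i$.
2. Draw frames of grid $i$ as in Lemma 2, with $\Lambda_i=\ln(1/\rho_{i+1})=O(i)$.
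3. Assign each served point of $U_i$ to one frame that serves it. Let $T_{i+1}$ consist of the unserved points of $U_i$.

The hypothesis of Lemma 4 holds for $T_{10}$ by construction. It holds for $T_{i+1}$ by Lemma 2, applied conditionally on $U_i$, since $\ell_{i+1}\le m_i/24$.

For each class, the expected number of points that are deleted or survive the last round is at most
$$n\sum_i2^{-\ell_i}+n8^{-\log L}=o(n/L).$$
Together with Lemma 3, this shows that w.h.p. only $o(n/L)$ points of $P$ remain unassigned. Nothing so far depends on the labels.

Given a labeling, apply (S) in each frame to the assigned points with label one. By (3), round $i$ of one class uses at most
$$\frac{\Lambda_i2^{m_i+4}}{m_i}\cdot2W_i(B_i/2)^{m_i}=\frac{32\Lambda_i}{\alpha_iB_im_i}=O\Big(\frac{i^2}{2^i}\cdot\frac nL\Big)$$
quadrants. The sum over all rounds and classes is $O(n/L)$. Finally, isolate each unassigned point with label one by a small rectangle, at a cost of four quadrants. The resulting ensemble equals the labeling on $P$.

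For the converse, a subspace of dimension at most $k$ contains at most $2^k$ binary vectors, since at most $k$ coordinates determine its elements. Hence $k$ rules produce at most $(2n^{2d})^k$ binary vectors, which is $o(2^n)$ in the stated range. □

Note that the proof is a randomized polynomial-time algorithm. It also applies to real targets. Fitting the first $b$ binary digits of $(\mathbf y+1)/2$ and adding one constant rule gives, w.h.p. and for all integers $b\ge1$,
$$R(f_k^*)\le4^{1-b}\qquad\text{whenever }k\ge1+bCn/\log n. \tag{5}$$

## 4 The Boosting Risk Gap on Random Data

In this section, we locate the corresponding threshold for gradient boosting. We first show that every iteration removes a fraction $\Omega(\log\log n/n)$ of the risk. The proof uses the digit exposure method of [4].

**Lemma 5.** *There is a constant $c>0$ such that w.h.p. $\gamma(\mathbf r)^2\ge c\,\|\mathbf r\|^2\log L/n$ for all $\mathbf r\in\mathbb R^n$.*

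*Proof.* Adding points with residual zero cannot increase $\gamma$. By (C), we may therefore assume uniform inputs in the square. Number them by their first coordinate, which leaves their second coordinates independent and uniform.

For an integer $i\ge1$, put $K=2^i$ and $s=\lfloor\log L/(4(i+8))\rfloor$. We claim that w.h.p., for all $i$ and all index sets $U$ with $|U|\ge n/K$, some box contains exactly $\max(1,s)$ points, all from $U$. This is trivial if $s=0$. Otherwise $K\le2^{(i+8)s}\le L^{1/4}$.

Fix such $i$ and $U$. Reveal the base-$K$ digits of the second coordinates in $\lfloor L/(2i)\rfloor\ge L/\log L$ stages. Before each stage, the known digits divide the points among at most $\sqrt n$ horizontal strips. In each strip, form as many disjoint runs of consecutive points as possible, each containing exactly $s$ points of $U$. There are at least $|U|/s-\sqrt n\ge n/(2Ks)$ runs, and at least $n/(4Ks)$ of them have at most $4Ks$ points.

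For each of these short runs independently, the next digit is zero precisely on its points from $U$ with probability at least
$$K^{-s}(1-1/K)^{4Ks}\ge2^{-(i+8)s}\ge L^{-1/4}.$$
This event produces the required box. All stages fail with probability at most $\exp(-n\sqrt L/(4s\log L))\le4^{-n}$. A union bound over $U$ and $i\le\log L$ proves the claim.

Since $\max(1,s)\ge\log L/(72i)$, the claim implies that fewer than $2^{-i}n$ entries of $\mathbf r$ exceed $\gamma(\mathbf r)\sqrt{72i/\log L}$. The same holds for $-\mathbf r$. Summing these tail bounds over $i$ gives $\|\mathbf r\|^2\le216\,n\gamma(\mathbf r)^2/\log L$. □

For the opposite direction, we show that corrective boosting can reach only few subspaces. The reason is that it never selects two similar large boxes.

**Lemma 6.** *Let $k=o(n/\log L)$. W.h.p., the inputs determine a family of $e^{o(n)}$ subspaces of dimension $o(n)$ with the following property. For every target vector, the first $k$ boxes selected by corrective boosting have their output vectors in one member of the family.*

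*Proof.* We may assume that all boxes lie in $[0,1)^d$ and have positive side lengths, and that no two inputs share a coordinate value.

*Step 1: hosts.* A *shape* is a vector of side lengths $(2^{-s_1},\dots,2^{-s_d})$, with integers $s_j\ge0$ and volume $v\ge1/n$. There are at most $(L+1)^d$ shapes, and each partitions the cube into *tiles*. By Chernoff's bound, w.h.p. every tile contains at most $6MLnv$ points.

A *host* is obtained from a tile by doubling its sides and keeping its lower corner. Every point lies in $O(L^d)$ hosts. Given a box $Q$, round its sides up to powers of two, and double sides further if necessary to reach volume $1/n$. This places $Q$ in a host $A(Q)$ with
$$N(A(Q))=O\big(L(1+n\operatorname{vol}Q)\big). \tag{6}$$

Put $K=\lceil L\rceil^{d+2}$. Call a tile *light* if it contains fewer than $nv/K$ points. Call a non-light tile *exposed* if, in some diagonal direction in $\{\pm1\}^d$, the next $K$ tiles exist and are light. For a fixed shape and direction, these runs of light tiles are disjoint. The exposed tiles of one shape therefore have total volume at most $2^d/K$. Let $E$ be the set of data points in light or exposed tiles of any shape. Then $|E|=O(nL^{d+1}/K)=O(n/L)$.

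Suppose that $Q$ contains a data point $p\notin E$. We claim that
$$N(Q)\ge\frac{n\operatorname{vol}Q}{K(8K)^d}. \tag{7}$$
This is trivial if $n\operatorname{vol}Q<(8K)^d$. Otherwise, take a shape whose sides are between $1/(8K)$ and $1/(4K)$ times those of $Q$. Starting from the tile of $p$, move diagonally toward the farther end of each side of $Q$. The next $K$ tiles lie in $Q$, and one of them is not light. This proves (7).

By (6) and (7), there is an integer $D=L^{O(1)}$ such that $N(A(Q))\le DN(Q)$ for every box containing a data point outside $E$. Call such a box *large* if $N(Q)\ge s$ and *small* otherwise, where $s$ is chosen below.

*Step 2: few large boxes are selected.* Put $h=9d^2D$ and require $s\ge h$. For each host $A$ with $N(A)\ge s$, cut every axis into $h$ intervals, each containing the coordinates of at most $2N(A)/h$ points of $A$. Two large boxes have the same *type* if they have the same host and their corresponding endpoints lie in the same intervals. There are $O(h^{2d}nL^d/s)$ types. Choose $s=L^{O(1)}$ so that this number is at most $n/L^2$.

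Suppose that $Q$ is selected at a residual $\mathbf r\ne0$ after a box $Q'$ of the same type. The corrective update gives $\langle\mathbf r,1_{Q'}\rangle=0$. By telescoping over the coordinates, $1_Q-1_{Q'}$ is a signed sum of $2d$ box indicators. Each of these boxes lies in the common host $A$, with one side between two corresponding endpoints. It thus contains at most $2N(A)/h\le2DN(Q)/h$ points. Therefore
$$\gamma(\mathbf r)\sqrt{N(Q)}=|\langle\mathbf r,1_Q-1_{Q'}\rangle|\le2d\,\gamma(\mathbf r)\sqrt{2DN(Q)/h}<\gamma(\mathbf r)\sqrt{N(Q)},$$
a contradiction. Hence at most $n/L^2$ large boxes are selected.

*Step 3: counting.* A small box lies in one of $O(nL^d)$ nonempty hosts, and its host contains at most $Ds$ points. Small boxes thus have at most $nL^{O(1)}$ distinct output vectors. Take all subspaces spanned by the coordinate vectors of $E$, at most $n/L^2$ large boxes, and at most $k$ small boxes. Their dimension is $o(n)$, and their number is
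$$\exp O\big(n/L+k\log(n/k)+k\log L\big)=e^{o(n)}.\qquad\square$$

With Theorem 1 and these two lemmas, we obtain the limits of both risks.

**Theorem 2.** *Let $k=k(n)\to\infty$, and let $f_k$ be the gradient boosting model with either weight update. Then, in probability,*
$$R(f_k^*)\to\begin{cases}\sigma^2&\text{if }k=o(n/\log n),\\0&\text{if }k=\omega(n/\log n),\end{cases}\qquad R(f_k)\to\begin{cases}\sigma^2&\text{if }k=o(n/\log\log n),\\0&\text{if }k=\omega(n/\log\log n).\end{cases}$$

*Proof.* The first zero limit follows from (5). The second follows from (1) and Lemma 5, which give $R(f_k)\le\exp(-ck\log L/n)$.

Next, we show that whenever $k\to\infty$,
$$R(f_k^*)\le R(f_k)\le\sigma^2+o_P(1). \tag{8}$$
Fix $\epsilon>0$ and a finite ensemble $g$ with $\mathbf E(\eta(X)-g(X))^2<\epsilon$. Let $a\ge1$ bound the sum of its absolute weights. W.h.p. $R(g)\le\sigma^2+\epsilon$. If $R(f_k)>R(g)+2\epsilon$, then for every $t<k$,
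$$\epsilon n\le\tfrac12\big(\|\mathbf r_t\|^2-\|\mathbf y-g\|^2\big)\le\langle\mathbf r_t,g-f_t\rangle\le\gamma(\mathbf r_t)\sqrt n\,(a+\sqrt t).$$
The last step uses (2) for the stepwise update and $\langle\mathbf r_t,f_t\rangle=0$ for the corrective update. By (1), it follows that $\epsilon^2\sum_{t<k}(a+\sqrt t)^{-2}\le1$. This fails for large $k$, which proves (8).

Let $\xi=\mathbf y-\eta$ be the noise vector. By the law of large numbers, uniformly in $f$,
$$R(f)=\sigma^2+\frac{\|f-\eta\|^2}n-\frac{2\langle\xi,f\rangle}n+o_P(1). \tag{9}$$
It remains to show that $\langle\xi,f\rangle=o_P(n)$ for each model $f$ below its threshold. All these models have $R(f)\le R(0)$, and hence $\|f\|\le2\sqrt n$.

Given the inputs, the entries of $\xi$ are independent, centered and bounded by $2$. The unit sphere of a subspace $V$ has a $1/2$-net of size at most $5^{\dim V}$. For the orthogonal projection $\Pi_V$, Hoeffding's inequality therefore gives
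$$\Pr\big[\|\Pi_V\xi\|\ge\epsilon\sqrt n\big]\le5^{\dim V}e^{-\epsilon^2n/32}.$$
Thus, for any family $\mathcal V$ of $e^{o(n)}$ subspaces of dimension $o(n)$ that is determined by the inputs,
$$\max_{V\in\mathcal V}\|\Pi_V\xi\|=o_P(\sqrt n). \tag{10}$$
For $f_k^*$ with $k=o(n/L)$, apply (10) to the at most $n^{2dk}$ spans of $k$ boxes. For corrective boosting with $k=o(n/\log L)$, apply it to the family of Lemma 6.

For stepwise boosting, choose $k'=o(n/\log L)$ with $k=o(k')$. Run corrective boosting for $k'$ iterations on the target $\xi$, and call its models $g_t$. Each is a projection of $\xi$, so Lemma 6 and (10) give $\max_{t\le k'}\|g_t\|=o_P(\sqrt n)$. By (1), some $t<k'$ has $\gamma(\xi-g_t)^2\le4n/k'$. Using (2),
$$|\langle\xi,f_k\rangle|\le\|g_t\|\|f_k\|+\gamma(\xi-g_t)\sqrt{kn}\le o_P(n)+2n\sqrt{k/k'}=o_P(n).\qquad\square$$

The theorem and its proof have four further consequences.

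**The gap can approach the entire initial risk.** Let the labels be independent uniform signs, independent of the inputs, and let $k=\lceil Cn/\log n\rceil+1$. W.h.p. the optimal risk is exactly zero, while the risk of boosting is $1-o(1)$. With two features, gradient boosting thus exceeds the gap $1/2$ on almost all such datasets.

**The gap changes sign on fresh labels.** If the labels are redrawn at the same inputs, the expected risk of a fitted model $f$ is $\sigma^2+\|f-\eta\|^2/n+o_P(1)$. Between the two thresholds, (9) gives $\|f_k-\eta\|^2/n\to0$, whereas $R(f_k^*)\to0$ gives $\|f_k^*-\eta\|^2/n\to\sigma^2$. Boosting then has limiting risk $\sigma^2$, and the optimal ensemble has $2\sigma^2$.

**The second feature is necessary.** For $d=1$, every $k$-rule ensemble lies in the span of at most $2k$ of the $n$ threshold functions. If $k=o(n)$, there are $e^{o(n)}$ such spans. The proofs of (8)–(10) also apply to $d=1$, so the gap tends to zero throughout $1\ll k\ll n$.

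**Overlap is necessary.** An ensemble of $t$ disjoint boxes with norm at most $\sqrt n$ also satisfies (2). The last step of the proof therefore applies to it. Even an optimal regression tree with $o(n/\log\log n)$ leaves has risk at least $\sigma^2-o_P(1)$.

## 5 Conclusion

On random inputs with at least two continuous features, $\Theta(n/\log n)$ rules are necessary and sufficient to interpolate all binary labelings. Gradient boosting needs order $n/\log\log n$ rules to fit noise. Between these scales, the approximation gap converges to the Bayes risk, so its typical size is set by the noise level of the distribution.

These results are asymptotic and our constants are large. They do not predict the gaps measured for ten rules in [12]. Our lower bound for boosting also does not cover forward selection that refits all weights for every candidate box, or the related orthogonal objective of [13]. It is open whether these methods can discover the cancellations used in Theorem 1. Other open problems are the best constant in that theorem and the effect of a penalty on the rule weights, as used in [3].
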